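# A Simpler Regret Analysis for Neural Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main regret theorem of Ban, Zhang, Tong, Banerjee and He for the streaming active learning algorithm I-NeurAL. The proof needs no optimization analysis and no online-to-batch conversion. It keeps the width polynomial in all parameters, removes two hypotheses and the additive depth term, and gives explicit constants. The idea is that the regression error $\mu$ in the theorem is at least a quarter of the number of rounds in which the Bayes-optimal classifier is correct. The same inequality exposes a limitation of the theorem: for a fixed number of classes, its hypotheses force $\mu$ to grow linearly with the number of rounds.

## 1 Introduction

Neural networks need many labels, and active learning tries to reduce this cost by choosing which labels to request. In the streaming setting, the learner must classify each instance on arrival and decide immediately whether to pay for its label.

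For this setting, Ban et al. [4] proposed I-NeurAL. Their main result, Theorem 4.1, bounds its cumulative population regret by $\widetilde O(\sqrt T(L\nu+\sqrt\mu))$. Here $L$ is the depth, $\nu$ sets the radius of a ball around the initialization, and $\mu$ bounds the best regression error in that ball.

Their proof has three substantial parts. First, it bounds the regret of mini-batch SGD using near-convexity of wide networks. Second, it derives generalization bounds for the learner and for several auxiliary policies. Third, it analyzes the rounds without a query. We show that all three parts can be dropped.

### 1.1 Main contributions

(1) We prove [4, Theorem 4.1] from one Chernoff bound and one estimate on the size of a random network. We prove that estimate from textbook probability. (2) We use only one of the two regression hypotheses, and we bound the latest regret without assuming noiseless labels. (3) We obtain the conditional-regret and hard-margin results of [4] in a few lines each. (4) We show that these bounds are not sublinear in $T$, and that the theorem becomes false if one simply multiplies the networks by $\sqrt m$.

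### 1.2 Related Work

Wang et al. [10] gave guarantees for streaming neural active learning through the neural tangent kernel. I-NeurAL instead adapts the two-network bandit method EE-Net, whose journal version [3] has a new analysis with a different radius and step size. The follow-up [2] treats a different algorithm under kernel assumptions, and notes that [4] leaves the trade-off between $\mu$ and $\nu$ open. In a spirit close to ours, Deb et al. [7] show that certain neural bandit bounds can be $\Omega(T)$. We know of no proof of the theorem considered here other than the one in [4].

Estimates like our Lemma 6.2 are standard [1, 6], and we claim no novelty for its statement. Its proof borrows blockwise nets, the counting of sign changes, and the secant representation of the ReLU from Allen-Zhu, Li and Song [1]. The sign symmetry also appears in [5, 8]. Applying this symmetry directly to flipped activation patterns avoids the separate sparse-vector estimates of [1].

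Sections 2 and 3 recall the setting, and Section 4 states the results. The proofs are in the Appendix.

## 2 Problem Definition

Let $k\ge2$, and let $(x_t,y_t)$, $t\in[T]$, be i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times[k]$. The context $x_{t,i}\in\mathbb R^{dk}$ has $x_t$ in block $i$ and zeros elsewhere. Put $h(x_{t,i})=\mathbb P(y_t=i\mid x_t)$. The Bayes-optimal class $i_t^*$ maximizes $h(x_{t,i})$, with a fixed rule for ties. We write

$$p=\mathbb P(y_t=i_t^*)\in[1/k,1],\qquad M=\#\{t\in[T]:y_t=i_t^*\}.$$

In round $t$ the learner predicts $\hat i_t$, and $\mathbf I_t\in\{0,1\}$ records whether it queries $y_t$.

**Definition 2.1 (Regrets).** The population regret of round $t$ is

$$R_t=p-\mathbb P_{(x_t,y_t)\sim\mathcal D}(y_t=\hat i_t).$$

The *latest* regret is $R_T$, and the *cumulative* regret is $\mathbf R_T=\sum_tR_t$. The *conditional* regret is $\widetilde{\mathbf R}_T=\sum_t\big(h(x_{t,i_t^*})-h(x_{t,\hat i_t})\big)$.

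The query cost is $\mathbf N_T=\sum_t\mathbb E_{x_t}[\mathbf I_t]$, which is always at most $T$. Norms are Euclidean for vectors and spectral for matrices.

## 3 The Algorithm

We recall I-NeurAL with the normalization of [4].

*Exploitation and exploration networks.* Both $f_1$ and $f_2$ have width $m$, depth $L\ge2$, and the form

$$f(z;\theta)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1z)),\qquad\sigma(u)=\max\{u,0\}.\tag{3.1}$$

The vector $\theta$ lists all weights. The initial weights $\theta_0^1,\theta_0^2$ are independent, with law $N(0,2/m)$ in layers $l<L$ and $N(0,1/m)$ in layer $L$. Gradients use any fixed value $\sigma'(0)\in[0,1]$.

The input of $f_1$ is a context $x$. The input of $f_2$ is the embedding

$$\phi(x)=\frac1{\sqrt2}\left(\frac{\nabla_xf_1(x;\theta^1)}{\|\nabla_xf_1(x;\theta^1)\|},\ x\right).$$

If the gradient vanishes, a fixed unit vector serves as its direction. Our proof allows any iterate of $f_1$ to be used in $\phi$, so embeddings may be stored or recomputed.

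**Algorithm 1 (I-NeurAL).** Set $\hat\theta_0^j=\theta_0^j$ for $j=1,2$. In round $t$:

1. Give class $i$ the score $f_1(x_{t,i};\theta_{t-1}^1)+f_2(\phi(x_{t,i});\theta_{t-1}^2)$. Predict a class $\hat i_t$ with the highest score.
2. Query $y_t$ if the two highest scores differ by less than $2\gamma\beta_t$.
3. Set $r_{t,i}^1=\mathbb 1\{i=y_t\}$ after a query, and $r_{t,i}^1=\mathbb 1\{i=\hat i_t\}$ otherwise. Set $r_{t,i}^2=r_{t,i}^1-f_1(x_{t,i};\theta_{t-1}^1)$. Store these targets for all $i$.
4. For $j=1,2$, obtain $\hat\theta_t^j$ from $\hat\theta_{t-1}^j$ by one gradient step of size $\eta_j$. The loss is the average of $(f_j-r^j)^2/2$ over a uniformly drawn mini-batch of stored examples.
5. Draw $(\theta_t^1,\theta_t^2)$ uniformly from the pairs of iterates computed so far.

*Query threshold.* For $c_1,c_2\ge0$ and $c_3\ge1$,

$$\beta_t=\sqrt{\frac{2c_1}t}+\frac{3c_2L}{\sqrt{2t}}+\sqrt{\frac{2\log(c_3Tk/\delta)}t}.$$

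The regret proofs use only $\beta_t\ge1/\sqrt T$.

## 4 Regret Analysis

**Assumption 4.1.** Every instance satisfies $\|x_t\|=1$.

Let $A_1,A_2>0$ be arbitrary constants, and let $\mathcal B=\{\theta:\|\theta-\theta_0^2\|\le A_1\nu/\sqrt m\}$. Let $\hat\theta_t^{1,*}$ be the iterates obtained by training $f_1$ from $\theta_0^1$ on the pairs $(x_{\tau,i_\tau^*},r^1_{\tau,i_\tau^*})$ only. Define

$$\mu^*=\inf_{\theta\in\mathcal B}\sum_{t=1}^T\Big(f_2(\phi(x_{t,i_t^*});\theta)+f_1(x_{t,i_t^*};\hat\theta_{t-1}^{1,*})-r^1_{t,i_t^*}\Big)^2.\tag{4.1}$$

In [4], $\mu$ is assumed to bound both $\mu^*$ and the analogous infimum along the predicted classes. We need only $\mu\ge\mu^*$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, $\gamma>1$, $\nu>0$ and $\rho=\max\{1,A_1\nu,A_2\nu\}$. Suppose*

$$0\le\eta_1,\eta_2\le\frac{A_2\nu}{\sqrt T\,m},\qquad m\ge C\big((L\rho)^{40}+T^2+\log^5(k/\delta)\big).\tag{4.2}$$

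*Then, with probability at least $1-\delta$, for every $\mu\ge\mu^*$ and $t\in[T]$,*

$$R_t\le\frac{4\sqrt\mu}{\sqrt{2T}}+\sqrt{\frac{2\log(2/\delta)}T}.$$

*In particular, $\mathbf N_T\le T$ and*

$$\mathbf R_T\le\sqrt T\left[\frac{4\sqrt\mu}{\sqrt2}+\sqrt{2\log(2/\delta)}\right].\tag{4.3}$$

**Lemma 4.1.** *Under the same conditions, with probability at least $1-\delta$, the right side of (4.3) also bounds $\widetilde{\mathbf R}_T$.*

**Comparison with [4].** Theorem 4.1 of [4] assumes $m\ge\widetilde\Omega(\mathrm{poly}(T,k,L,\nu))$ and $\eta_j=\Theta(\kappa\nu/(\sqrt Tm))$ for a small constant $\kappa$. It asserts $\mathbf N_T=O(T)$ and

$$\mathbf R_T\le O(2\sqrt T-1)\left[\frac{6L\nu+4\sqrt\mu}{\sqrt2}+2\sqrt{2\log(O(Tk)/\delta)}+O(1)\right].\tag{4.4}$$

For noiseless labels it also asserts

$$R_T\le O\left(\frac{6L\nu+4\sqrt\mu}{\sqrt{2T}}\right)+2\sqrt{\frac{2\log(O(Tk)/\delta)}T}.$$

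Our Theorem 4.1 implies all three assertions, for every constant $\kappa$. As in [4], the width does not depend on $d$. We have not optimized its exponents.

**Remark 4.1.** Since $\mu^*$ depends on the data, probabilities refer to all randomness, as in the concentration steps of [4]. If $\mu$ depends only on the initialization, then so does inequality (6.2) below, and the probability may be read over the initialization alone.

**Remark 4.2.** The proof shows that, with probability at least $1-\delta$, every label is queried and

$$\mu\ge\frac T{8k}-\frac14\log\frac2\delta.$$

For noiseless labels it gives $\mu\ge T/4$. Thus the theorem is true, but for fixed $k$ it does not yield $\widetilde O(\sqrt T)$ regret: the small-$\mu$ case discussed in [4] does not occur. This is a property of the statement, whichever proof is used. It has no bearing on the experiments of [4], which use width 100 and Adam.

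**Remark 4.3.** Some analyses, such as [2], multiply (3.1) by $\sqrt m$. The proof in [4] relies on the absence of this factor, through its Lemma 7.14. Section 8 shows that inserting the factor, with no other change, makes (4.4) false.

**Assumption 4.2 ($\epsilon$-margin).** Almost surely, $h(x_{t,i_t^*})-h(x_{t,i})\ge\epsilon$ for all $i\ne i_t^*$, where $\epsilon\in(0,1)$.

**Theorem 4.2.** *Add Assumption 4.2 to the conditions of Theorem 4.1. For constants $C_1\ge0$ and $C_2\ge1$, put*

$$\bar{\mathcal T}=12(\gamma+1)^2\big[2\mu+9L^2\nu^2C_1^2+2\log(C_2Tk/\delta)\big]/\epsilon^2.$$

*With probability at least $1-\delta$, the conclusions of Theorem 4.1 hold and $T\le\bar{\mathcal T}$. Hence $\mathbf N_T\le\bar{\mathcal T}$, and (4.3) holds with $2\sqrt{\bar{\mathcal T}}-1$ in place of $\sqrt T$.*

This recovers [4, Theorem 4.2]. Its remaining case, $T>\bar{\mathcal T}$, is empty on this event.

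## 5 Conclusion

The guarantees of I-NeurAL follow from the size of its networks and a count of the rounds in which the Bayes-optimal classifier is correct. This gives a shorter proof with fewer hypotheses. It also shows that a sublinear guarantee would require a different statement.

---

**Appendix.** Section 6 proves the two theorems, Section 7 proves Lemma 4.1, and Section 8 gives the example behind Remark 4.3.

## 6 Proofs of Theorems 4.1 and 4.2

### 6.1 Proof of Theorem 4.1

If $S$ is a sum of independent Bernoulli variables, then $\mathbb Ee^{-S}\le e^{-(1-1/e)\mathbb ES}\le e^{-\mathbb ES/2}$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\mathbb ES\le2S+2\log(2/\delta).\tag{6.1}$$

Apply this to $M$, whose mean is $Tp$. Lemma 6.1 below gives $M\le4\mu^*$ with probability at least $1-\delta/2$. On both events,

$$Tp\le8\mu+2\log(2/\delta).\tag{6.2}$$

By Definition 2.1,

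$$R_t\le p\le\sqrt p\le\sqrt{\frac{8\mu}T}+\sqrt{\frac{2\log(2/\delta)}T}.$$

Summing over $t$ gives (4.3). ∎

### 6.2 Proof of Theorem 4.2

The margin assumption gives $p\ge\epsilon$. By (6.2), $T\le(8\mu+2\log(2/\delta))/\epsilon\le\bar{\mathcal T}$. The other claims follow from $\mathbf N_T\le T$ and $\sqrt T\le2\sqrt{\bar{\mathcal T}}-1$. ∎

### 6.3 Main Lemmas

**Lemma 6.1.** *Under (4.2), with probability at least $1-\delta/2$, every label is queried and $\mu^*\ge M/4$.*

*Proof.* Consider the *supervised run*, which uses the same initialization, data and random draws as Algorithm 1 but always queries. In this run, $\hat\theta_\tau^1$ and $\hat\theta_\tau^{1,*}$, $0\le\tau\le T$, do not involve $\theta_0^2$. Let $Z_1$ be the set of contexts, and let $Z_2$ be the set of their embeddings at all these parameters. Then $Z_j$ consists of unit vectors and is independent of $\theta_0^j$. Also $|Z_1|+|Z_2|\le5T^2k$.

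By Lemma 6.2 and a union bound, with probability at least $1-5T^2ke^{-m^{1/5}}\ge1-\delta/2$,

$$|f_j(z;\theta)|\le m^{-1/4}\le\frac1{4\sqrt T},\qquad\|\nabla_\theta f_j(z;\theta)\|\le m^{1/4}\tag{6.3}$$

for $j=1,2$, all $z\in Z_j$, and all $\theta$ with $\|\theta-\theta_0^j\|\le\rho/\sqrt m$. Assume this event.

While the iterates of the supervised run stay in these balls, every training residual is at most 3 in absolute value. So up to $T$ steps cover a distance of at most

$$3T\eta_jm^{1/4}\le3\rho\sqrt T\,m^{-3/4}\le\rho/\sqrt m.$$

By induction, $\hat\theta_t^1$, $\hat\theta_t^{1,*}$ and $\hat\theta_t^2$ never leave their balls.

By (6.3), any two scores then differ by at most $1/\sqrt T<2\gamma\beta_t$. By induction on $t$, Algorithm 1 always queries and coincides with the supervised run.

Finally, fix $\theta\in\mathcal B$. Whenever $y_t=i_t^*$, we have $r^1_{t,i_t^*}=1$, while both network values in (4.1) are at most $1/4$. Each of these $M$ rounds contributes at least $1/4$ to the sum. ∎

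**Lemma 6.2.** *Let $f$ be a network (3.1) with random initialization $\theta_0$, and let $z$ be a fixed unit vector. Suppose $\rho\ge1$ and $m\ge C(L\rho)^{40}$, where $C$ is a large absolute constant. With probability at least $1-e^{-m^{1/5}}$, every $\theta'$ with $\|\theta'-\theta_0\|\le\rho/\sqrt m$ satisfies*

$$|f(z;\theta')|\le m^{-1/4},\qquad\|\nabla_\theta f(z;\theta')\|\le m^{1/4}.$$

*Proof.* Replacing $W_1$ by the column $W_1z$, we may take the input to be the scalar $h_0=1$. At initialization write

$$g_l=W_lh_{l-1},\qquad D_l=\operatorname{diag}\sigma'(g_l),\qquad h_l=\sigma(g_l)=D_lg_l.$$

The output is $g_L$. Put $s=\lceil m^{4/5}\rceil$, $K=16m^{1/10}$ and $w=\rho/\sqrt m$. The width condition gives $3LKw\le m^{-3/8}$.

A *mask* for layer $l<L$ is a diagonal matrix $E_l$ with entries in $[0,1]$ that differs from $D_l$ in at most $s$ places. Given masks, put

$$P_{a,b}=W_bE_{b-1}W_{b-1}\cdots E_aW_a\qquad(1\le a\le b\le L).$$

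We use the textbook facts (F1)–(F4) listed in Section 6.4.

*Step 1: all masked products are small.* Fix sets $S_l\subset[m]$ of size at most $s$. Let $E_l$ be $D_l$ with each diagonal entry $u$ indexed by $S_l$ flipped to $1-u$. Fix a layer $a<L$ and a unit vector $v_{a-1}$, and set $v_l=E_lW_lv_{l-1}$ for $a\le l<L$.

Condition on the layers before $l$, and suppose $h_{l-1}\ne0$. Negating a row of $W_l$ preserves its law and its squared inner product with $v_{l-1}$. It almost surely flips the corresponding entry of $E_l$. Hence $\|v_l\|^2$ has the conditional law of

$$\|v_{l-1}\|^2\cdot\frac1m\sum_{j=1}^m2b_j\xi_j^2,$$

where the $b_j$ are fair bits and the $\xi_j$ are standard normal, all independent. By (F1), the second factor lies in $[1-\frac1{2L},1+\frac1{2L}]$ except with probability $2e^{-cm/(4L^2)}$.

The forward pass is the special case $a=1$, $v_0=1$, with all $S_l$ empty. Outside its exceptional events, the condition $h_{l-1}\ne0$ therefore holds inductively. So, except with probability $4Le^{-cm/(4L^2)}$,

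$$\tfrac12\le\|h_l\|^2\le2\quad(l<L),\qquad\|v_l\|^2\le2\quad(a\le l<L).\tag{6.4}$$

Split the input coordinates of layer $a$ into at most $2m^{1/5}$ blocks of size at most $s$, and take the net (F2) in each block. Apply a union bound over $a$, the net points, and the at most $(m+1)^{sL}$ choices of the sets $S_l$. The total failure probability is at most

$$\exp\big(O(Ls\log m)-cm/(4L^2)\big)\le e^{-\sqrt m}.$$

Outside this event, every product $E_lW_l\cdots E_aW_a$ of the above form has norm at most $2\sqrt2$ on each block. By Cauchy–Schwarz its full norm is at most $2\sqrt2\sqrt{2m^{1/5}}=4m^{1/10}$.

Every mask is a convex combination of flipped masks, and the product is linear in each $E_l$. So the bound holds for all masks. By (F3), all $\|W_l\|\le4$ except with probability $Le^{-m/4}$, and then

$$\|P_{a,b}\|\le K\quad\text{for all masks and all }a\le b.\tag{6.5}$$

*Step 2: few preactivations are near zero.* Let $l<L$, and condition on earlier layers with $\frac12\le\|h_{l-1}\|^2\le2$. The coordinates of $g_l$ are independent centered Gaussians of variance at least $1/m$. Each has absolute value at most $m^{-3/4}$ with probability at most $m^{-1/4}$. By (F4), except with probability $e^{-2\sqrt m}$,

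$$\#\{j:|g_{l,j}|\le m^{-3/4}\}\le2m^{3/4}.\tag{6.6}$$

Likewise, $g_L$ is conditionally a centered Gaussian of variance at most $2/m$. So $|g_L|\le m^{-3/8}$ except with probability $2e^{-m^{1/4}/4}$. The failure probabilities in Steps 1 and 2 sum to at most $e^{-m^{1/5}}$. The rest of the proof is deterministic.

*Step 3: perturbation.* Use primes for quantities at $\theta'$, and put $\Delta_l=W_l'-W_l$, so that $\|\Delta_l\|\le w$. Let $P'_{a,b}$ be $P_{a,b}$ with each $W_l$ replaced by $W_l+\Delta_l$. In its expansion, a term with $j$ factors $\Delta_l$ contains at most $j+1$ products of the form (6.5). Thus, for all masks,

$$\|P'_{a,b}\|\le K(1+Kw)^L\le2K.\tag{6.7}$$

We prove two claims together, by induction on $l$:

- (i) $\|g_l'-g_l\|\le m^{-3/8}$.
- (ii) If $l<L$, then $D_l'$ is a mask, and $h_l'-h_l=E_l(g_l'-g_l)$ for some mask $E_l$.

Unroll the identity $g_l'-g_l=W_l'(h_{l-1}'-h_{l-1})+\Delta_lh_{l-1}$, using (ii) for the earlier layers:

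$$g_l'-g_l=\Delta_lh_{l-1}+\sum_{a<l}P'_{a+1,l}E_a\Delta_ah_{a-1}.$$

By (6.4) and (6.7), the norm is at most $3LKw\le m^{-3/8}$. This proves (i).

For (ii), let $J=\{j:g_{l,j}g'_{l,j}\le0\}$. For $j\in J$ we have $|g_{l,j}|\le|g'_{l,j}-g_{l,j}|$. By (i), at most $m^{-3/4}/m^{-3/2}=m^{3/4}$ of these indices have $|g_{l,j}|>m^{-3/4}$. With (6.6), this gives $|J|\le3m^{3/4}\le s$.

Let the entries of $E_l$ be the difference quotients of $\sigma$ between $g_{l,j}$ and $g'_{l,j}$, using the entry of $D_l$ when the two are equal. Both $E_l$ and $D_l'$ have entries in $[0,1]$ and agree with $D_l$ outside $J$. This proves (ii).

Claim (i) at $l=L$ gives $|f(z;\theta')|\le2m^{-3/8}\le m^{-1/4}$. Claim (i) and (6.4) also give $\|h_l'\|\le2$ for $l<L$. The gradient with respect to $W_L$ is $(h'_{L-1})^\top$. For $a<L$, the gradient with respect to $W_a$ is

$$(P'_{a+1,L}D_a')^\top(h'_{a-1})^\top,$$

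where the product uses the masks $D_l'$. Each of these has Frobenius norm at most $4K$. Hence $\|\nabla_\theta f(z;\theta')\|\le4K\sqrt L\le m^{1/4}$. ∎

### 6.4 Ancillary Lemmas

The proof imports only the following standard facts; see [9].

**(F1) Bernstein.** For independent fair bits $b_j$ and standard normals $\xi_j$, and $0<u\le1$, we have $\mathbb P\big(|m^{-1}\sum_{j\le m}2b_j\xi_j^2-1|>u\big)\le2e^{-cmu^2}$. Here $c>0$ is absolute.

**(F2) Nets.** The unit sphere of $\mathbb R^s$ has a $1/2$-net $\mathcal N$ of at most $5^s$ points. Every linear map $Q$ on $\mathbb R^s$ satisfies $\|Q\|\le2\max_{v\in\mathcal N}\|Qv\|$.

**(F3) Gaussian matrices.** Suppose a matrix has at most $m$ rows and at most $m$ columns, with i.i.d. centered Gaussian entries of variance at most $2/m$. Its norm exceeds 4 with probability at most $e^{-m/4}$.

**(F4) Hoeffding.** A sum of $m$ independent Bernoulli variables exceeds its mean by more than $u>0$ with probability at most $e^{-2u^2/m}$.

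## 7 Proof of Lemma 4.1

Given the instances, $M$ is a sum of independent Bernoulli variables with total mean $H=\sum_th(x_{t,i_t^*})\le T$. By (6.1) and Lemma 6.1, $H\le8\mu+2\log(2/\delta)$ with probability at least $1-\delta$. The claim follows from $\widetilde{\mathbf R}_T\le H\le\sqrt{TH}$. ∎

## 8 Rescaled Networks

This section is not used above. The example takes $\nu$ very small, as the statement in [4] permits. It does not concern the differently formulated results of [2, 3].

**Proposition 8.1.** *Replace $f_j$ by $F_j=\sqrt m f_j$ in Algorithm 1 and in both regression hypotheses. Then (4.4) is false for any fixed $\kappa$ and any hidden constants. This holds whether $c_1$ is a constant or equals $\mu$.*

*Proof.* Take $d=k=L=\gamma=2$ and $y_t=1$ always. Let $x_t=e_2$ with probability $q=10^{-4}$, and $x_t=e_1$ otherwise. The contexts are the four basis vectors of $\mathbb R^4$.

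Fix $\varepsilon\in(0,1/8)$. Let $\mathcal A$ be the event that, at initialization and on all four contexts, $|F_2\circ\phi|<\varepsilon$ and $F_1$ differs by less than $\varepsilon$ from the one-hot scores of the classifier $e_i\mapsto i$.

Given its first layer, the four values of $F_1$ are centered Gaussian. As $m\to\infty$, their covariance tends in probability to the nonsingular matrix with diagonal entries $1$ and other entries $1/\pi$. Given $\theta_0^1$ and the first layer of $F_2$, the four values of $F_2\circ\phi$ are centered Gaussian, with variances tending in probability to 1. So there is $\delta=\delta(\varepsilon)>0$ such that $\mathbb P(\mathcal A)\ge4\delta$ for all large $m$.

Fix a large $T$, and then a large $m$ that meets the width requirement for all $\nu\le1$. Almost surely, the networks and $\phi$ are smooth near the initialization, and the step sizes tend to zero with $\nu$. Thus for small enough $\nu$ there is a set of initializations of probability at least $3\delta$ on which the inequalities of $\mathcal A$ hold at all iterates, whatever the data and mini-batches. On this set the algorithm always predicts $e_i\mapsto i$, with score gap above $1/2$. Hence $\mathbf R_T=qT$.

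Put $\mu=5\varepsilon^2T$. For large $T$ we have $\beta_t\le2\sqrt{\mu/t}$, so no label is queried once $t\ge256\mu$. By Markov's inequality, with probability at least $1/2$ over the data, at most $512q\mu$ of the earlier rounds have $x_t=e_2$.

Evaluate either regression sum at $\theta_0^2$. Those rounds contribute at most 2 each, and all other rounds contribute at most $4\varepsilon^2$ each. So both sums are at most $1024q\mu+4\varepsilon^2T\le\mu$.

With probability at least $3\delta/2$, then, both hypotheses hold and $\mathbf R_T=qT$. The right side of (4.4) is $O(\varepsilon T)+o(T)$, which is smaller for small $\varepsilon$ and large $T$. ∎
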